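# Optimal Generalization Error for Independently Trained Ensemble Teachers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well a student can learn from $K$ ensemble teachers of arbitrary form. The true teacher is a noiseless perceptron with isotropic Gaussian inputs in $N$ dimensions. Each ensemble teacher learns from its own $n=\alpha N$ examples, does not communicate with the others, and is stored in $L\ge N\ln^3N$ bits. For large $N$, with $n$ and $K$ at most polynomial in $N$, the least generalization error over all teachers and all students is

$$\min\left\{1,\ \frac1{\sqrt{K\alpha(1+\alpha)}},\ \frac1{K\alpha}+\frac{N^2}{(1+\alpha)KL}\right\},$$

up to constant factors and powers of $\ln N$ multiplying $L$. Hebbian learning from perceptron teachers attains the second entry, and teachers that memorize examples attain the third. When $\alpha$ is of order one and $L\sqrt K=o(N^2/\ln^5N)$, Hebbian learning from Bayes perceptrons is optimal including its constant. This holds even when the ensemble contains far more than $N^2$ bits in total.

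**Keywords:** ensemble teachers, true teacher, generalization error, Hebbian learning, one-shot distributed learning

## 1. Introduction

A student often has no access to the rule it is trying to learn and must rely on several imperfect teachers. Miyoshi and Okada modeled this situation by $K$ linear ensemble teachers around a true teacher [1]. Utsumi, Miyoshi and Okada treated nonlinear perceptrons [2]. They showed that Hebbian learning brings the direction cosine between the student and the true teacher to

$$R_J=\frac{R_B}{\sqrt{q+(1-q)/K}}.\tag{1}$$

Here $R_B$ is the direction cosine between an ensemble teacher and the true teacher, and $q$ is that between two ensemble teachers. Independent teachers have $q=R_B^2$, and the student's error then decays as $K^{-1/2}$. Later studies considered moving teachers and other learning rules [3, 4].

These studies take the teachers as given. Suppose instead that a teacher is imperfect because it was trained on only $n=\alpha N$ examples. A learner holding the examples of all $K$ teachers would have error of order $1/(K\alpha)$ [5, 6]. Learning through the teachers therefore turns $1/K$ into $1/\sqrt K$. The loss might be caused by the Hebbian rule, or by the restriction of the teachers to perceptrons, or it might be unavoidable.

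In this paper we allow each teacher to be any object of $L$ bits computed from its own examples, and we allow the student unlimited computation. The inputs are isotropic Gaussian, $n$ and $K$ are at most polynomial in $N$, and $L\ge N\ln^3N$. We prove that, up to logarithmic factors, nothing improves on the better of two simple methods: Hebbian learning from perceptrons, and memorization of examples. For $\alpha$ of order one the two methods cross at $L\sqrt K\approx N^2$. When $L\sqrt K=o(N^2/\ln^5N)$, eq. (1) with Bayes teachers gives the optimal error to leading order.

In statistics this setting is called one-shot distributed learning. Averaging has been analyzed for smooth losses and linear regression, where it often keeps the order of the pooled error [7, 8]. General lower bounds on communication are given in [9–11]. In their standard $N$-dimensional examples, the penalty disappears once each machine sends about $N$ bits. Other lower bounds concern worst-case loss functions [12, 13]. For perceptrons, there are protocols based on averaging or interaction [14] and lower bounds for adversarially divided data [15]. A scale of $N^2$ bits also appears in memory bounds for streaming regression [16, 17]. To our knowledge, none of these results gives the trade-off above.

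The difficulty is that a noiseless perceptron has infinite Fisher information, and a teacher of this size can store some examples almost exactly. We therefore smooth the true teacher at a scale $s$ and bound the Fisher information of an ensemble teacher at each scale. Three ingredients come from earlier work. The Gaussian observations are those of stochastic localization [18]. Bounding the conditional mean of a score by an amount of information follows Barnes, Han and Özgür [10]. The Brascamp–Lieb inequality on the rotation group is due to Barthe, Cordero-Erausquin, Ledoux and Maurey [19], building on Carlen, Lieb and Loss [20].

## 2. Model

The true teacher $A\in\mathbb R^N$ is drawn from $\mathcal N(0,I)$, and $\hat A=A/|A|$. An example is a pair $(x,y)$ with $x\sim\mathcal N(0,I/N)$ and $y=\operatorname{sgn}(A\cdot x)$. All inputs are independent of each other and of $A$.

Ensemble teacher $k$ receives its own list $D_k$ of $n=\alpha N$ examples. Training produces a string
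$$M_k=M_k(D_k)\in\{0,1\}^L,\qquad k=1,\dots,K.$$
The training maps are arbitrary and may depend on $k$. For instance, $M_k$ may list the weights of a deep network.

The student is any nonzero vector $J=J(M_1,\dots,M_K)$. This covers a student that sees only the teachers' answers, as in [2]. If $\phi$ is the angle between $A$ and $J$, the generalization error is $\epsilon_g=\phi/\pi$. We study
$$\epsilon^*=\inf\mathbb E\,\epsilon_g,$$
where the infimum is over all training maps and students. Randomization, including shared randomization, does not lower this value, since the random seed can be fixed.

The *Bayes teacher* is the perceptron $B_k=\mathbb E[A\mid D_k]$ [21]. We put
$$b_k=\frac{B_k}{|B_k|},\qquad R_B=\mathbb E[b_k\cdot\hat A],\qquad \Lambda=\frac{R_B^2}{1-R_B^2}.$$

Throughout, $a\ge2$ is fixed, $1\le n,K\le N^a$, $N$ is large, and
$$\ell=\ln N,\qquad s_0=N^{-2a-1}.$$
We say that $\alpha$ is *of order one* if it stays in a fixed compact subset of $(0,\infty)$. Positive constants $c,C$ may depend on $a$ and, where relevant, on that subset. Information is measured in nats, and $\|\cdot\|$ is the operator norm.

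A quantity is *negligible* if it is $O(N^{-p})$ for every $p$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. The variables we average have moments bounded by powers of $N$, so such complements contribute negligibly to expectations.

We use two known facts.

**(G)** Let $\nu$ be $\mathcal N(z,h^2I)$ conditioned on a convex set. Its projection on a unit vector is log-concave, and is subgaussian about its mean with variance proxy $h^2$. Moreover [22],
$$\operatorname{Var}_\nu f\le h^2\,\mathbb E_\nu|\nabla f|^2,\qquad W_2^2(\nu',\nu)\le2h^2\,\mathrm{KL}(\nu'\|\nu).$$

**(C)** There is an absolute constant $C_1\ge1$ such that, with probability at least $1-e^{-N}$, every perceptron consistent with $n'$ independent examples makes an angle at most $C_1N/n'$ with $A$ [6].

## 3. Theory

### 3.1 Generalization error

For $0<h\le1$, a *hint of width $h$* is
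$$H_h=(1-h^2)A+h\sqrt{1-h^2}\,g',$$
where $g'$ is a standard Gaussian vector independent of everything else. Then $A=H_h+h\xi$, with $\xi$ standard Gaussian and independent of $H_h$. Hints are used only in the analysis.

The first lemma says that an accurate student requires teachers that remain informative after a narrow hint is given.

**Lemma 1.** *Let $f(t)=t^2/(1+t^2)$. Uniformly in $0<\rho^2\le1/2$ and in the teachers and student,*
$$\big[\mathbb Ef(\rho\cot\phi)\big]^{1/2}\le\Big[\frac2N\sum_{k=1}^K I(A;M_k\mid H_\rho)\Big]^{1/2}+o(1).$$

*Proof.* Put $\mathcal I=I(A;M_1,\dots,M_K\mid H_\rho)$. The strings and the hint are independent given $A$, so $\mathcal I\le\sum_kI(A;M_k\mid H_\rho)$.

Let $e$ be the unit vector along the component of $J$ orthogonal to $H_\rho$. It is a function of the strings and the hint, and $e\cdot A=\rho\,e\cdot\xi$. By (G), $\xi$ can be coupled, at mean square distance at most $2\mathcal I$, to a standard Gaussian vector independent of the strings and the hint. Hence
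$$[\mathbb E(e\cdot A)^2]^{1/2}\le\rho\,(1+\sqrt{2\mathcal I}).\tag{2}$$

Let $\psi$ be the angle between $A$ and $H_\rho$. Let $\kappa$ be the direction cosine between the components of $J$ and $H_\rho$ orthogonal to $A$. With $t=\sin\psi\cot\phi-\kappa\cos\psi$, a calculation in the span of the three vectors gives
$$(e\cdot A)^2=|A|^2\sin^2\psi\,\frac{t^2}{t^2+1-\kappa^2}\ge|A|^2\sin^2\psi\,f(t).$$
Since $g'$ is independent of $(A,J)$, we have $\kappa\to0$, $\sin\psi/\rho\to1$ and $|A|^2/N\to1$ in probability, uniformly. The functions $f(t)$, $f'(t)$ and $tf'(t)$ are bounded. Therefore $\mathbb E(e\cdot A)^2/(\rho^2N)\ge\mathbb Ef(\rho\cot\phi)-o(1)$, and (2) completes the proof. ∎

### 3.2 Posterior distribution of one teacher

Fix one teacher, with examples $D=(x_i,y_i)_{i\le n}$ and string $M$. Write $H=H_h$ and $Y=(D,H)$. The posterior $\nu$ of $A$ given $Y$ is $\mathcal N(H,h^2I)$ conditioned on a convex cone, so (G) applies to it.

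**Lemma 2.** *Let $s_0\le h\le1$.*

*(i) $I(A;D\mid H)\le Cnh$.*

*(ii) If $nh=O(N)$, then w.o.p. $\nu$ gives mass at most $e^{-N}$ to the $ch\sqrt N$-neighborhood of every affine subspace of dimension at most two.*

*Proof.* Let $p(y)$ be the probability of the label sequence given $H$ and the inputs. Compare it with the distribution
$$Q(y)=\prod_i\big(1+e^{-y_ix_i\cdot H/h}\big)^{-1}.$$
The true labels satisfy $y_ix_i\cdot H/h\ge|x_i\cdot A|/h-|x_i\cdot\xi|$.

Condition on $A$ and $\xi$ with $|A|^2\ge N/2$ and $|\xi|^2\le2N$, which holds w.o.p. Then $x_i\cdot\xi$ is a multiple of $x_i\cdot A$, with coefficient at most 2 in absolute value, plus an independent Gaussian of variance at most 2. Hence $\mathbb E\,e^{-y_ix_i\cdot H/h}\le Ch$, and the conditional mean of $1/Q(y)$ is at most $e^{Cnh}$. Part (i) follows from $I(A;D\mid H)\le\mathbb E\ln(1/Q(y))$.

If $nh=O(N)$, Markov's inequality gives $Q(y)\ge e^{-CN}$ w.o.p. Also, $p(y)\ge e^{-N}Q(y)$ except with probability $e^{-N}$. Thus $\nu\le e^{CN}\mathcal N(H,h^2I)$ w.o.p. The neighborhoods in (ii) have Gaussian measure at most $(Cc)^{N-2}$, and it suffices to take $c$ small. ∎

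Now assume $nh=O(N)$ and $s_0\le s\le h$. Let
$$Z=A+sg,\qquad m=\mathbb E[A\mid Y],$$
where $g$ is a fresh standard Gaussian vector. Write the density of $Z$ given $Y$ as $e^{-V}$, and call $S=\nabla V(Z)$ the *score*. Differentiating the Gaussian convolution gives
$$S=\frac{\mathbb E[g\mid Y,Z]}s,\qquad \nabla^2V(Z)=\frac{I-\operatorname{Cov}(g\mid Y,Z)}{s^2}\preceq\frac I{s^2}.\tag{3}$$

Let $P$ be the orthogonal projection on $W=\operatorname{span}(H,m)$, and put
$$d=N-\dim W,\qquad U=(I-P)Z,\qquad F=\mathbb E[SS^T\mid Y].$$
Given $Y$, the vector $U=(I-P)(Z-m)$ is centered and subgaussian with variance proxy $2h^2$. Lemma 2(ii), applied conditionally on $g$, shows that the event
$$\mathcal G=\{|U|\ge ch\sqrt N\}$$
holds w.o.p.

The next lemma improves the bound $1/s^2$ of eq. (3) to about $1/(hs)$, in all directions at once.

**Lemma 3.** $\ \mathbb E\|F\|\le C\ell^3/(hs)$ *and* $\ \mathbb E(S\cdot U-d)^2\le C\ell^3hN/s$.

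*Proof.* Integration by parts gives
$$F=\mathbb E[\nabla^2V\mid Y],\qquad \mathbb E[(S\cdot U-d)^2\mid Y]=d+\mathbb E[U^T\nabla^2V\,U\mid Y].\tag{4}$$
For $s>h/\ell^2$, both claims follow from (3), (4) and $\mathbb E|U|^2\le2h^2N$. Assume $s\le h/\ell^2$, and define the *band*
$$\mathcal B=\{i:|x_i\cdot Z|\le\ell s\}.$$

*Step 1: only the band contributes large curvature.* The inputs are independent of $Z$. Hence $\mathbb E|\mathcal B|\le Cn\ell s\le CN/\ell$, and $|\mathcal B|\le N/16$ w.o.p. Given $Z$, the components of the inputs orthogonal to $Z$ are Gaussian and independent of $\mathcal B$. The Gram matrix of the band inputs is therefore at least $I/4$ w.o.p. The projection $\Pi$ on their span then satisfies $\Pi\preceq4\sum_{i\in\mathcal B}x_ix_i^T$.

Let $\mathcal A$ be the $\sigma$-field generated by $H$, $Z$, all inputs and the band labels. Given $\mathcal A$, the vector $g$ is an isotropic Gaussian of variance $h^2/(h^2+s^2)$, conditioned on an event that depends only on $\Pi g$. Thus
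$$I-\operatorname{Cov}(g\mid\mathcal A)\preceq\Pi+(s/h)^2I.$$

Let $\mathcal E$ be the event that $y_i=\operatorname{sgn}(x_i\cdot Z)$ for all $i\notin\mathcal B$. It holds w.o.p., because its failure requires $|x_i\cdot g|\ge\ell$ for some $i$. On $\mathcal E$, conditioning on $(Y,Z)$ is the same as conditioning on $\mathcal A$ and $\mathcal E$. When $\Pr(\mathcal E^c\mid\mathcal A)\le1/2$, the additional conditioning changes the covariance by at most
$$C\big(\mathbb E[|g|^4\mid\mathcal A]\,\Pr(\mathcal E^c\mid\mathcal A)\big)^{1/2},$$
which has negligible mean. Consequently, w.o.p.,
$$\nabla^2V(Z)\preceq\frac2{h^2}I+\frac4{s^2}\sum_{i\in\mathcal B}x_ix_i^T.\tag{5}$$

Since $|x_i\cdot U|\le\ell h$ for all $i$ w.o.p., eq. (5) gives
$$\mathbb E[U^T\nabla^2V\,U]\le CN+C\ell^3h^2n/s.$$
With $nh=O(N)$ and $s\le h$, this proves the second claim.

*Step 2: the teacher cannot predict the band.* Put
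$$p_i=\Pr(i\in\mathcal B\mid Y),\qquad\mathcal R=\{i:|x_i\cdot H|\le3\ell h\}.$$
If $i\in\mathcal B\setminus\mathcal R$, then $|x_i\cdot(Z-H)|\ge2\ell h$. Hence $\sum_{i\notin\mathcal R}p_i$ has negligible mean. We claim that w.o.p.
$$p_i\le C\ell^2s/h\quad\text{for all }i\in\mathcal R.\tag{6}$$

Let $\nu_i$ be the posterior with example $i$ omitted. Draw $A^1,\dots,A^r$ independently from $\nu_i$, where $r=\lceil e^{C_2\ell^2}\rceil$. By Lemma 2(ii), they are pairwise at distance at least $ch\sqrt N$ w.o.p. Each $A^j-H$ has marginal law $\mathcal N(0,h^2I)$, so w.o.p. all of them have length at most $2h\sqrt N$.

The input $x_i$ is independent of these vectors and of $H$. Given them, the variables $x_i\cdot(A^j-H)/h$ form a Gaussian process with variances at most 4 and pairwise $L^2$ distances at least $c$. For large $C_2$, Sudakov's inequality makes the mean of its maximum at least $5\ell$. By Gaussian concentration the maximum exceeds $4\ell$ w.o.p. [23].

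Therefore $\Psi=\nu_i\{A':x_i\cdot(A'-H)\ge4\ell h\}$ has negligible $\mathbb E(1-\Psi)^r$, so $\Psi\ge1/r$ w.o.p. The same holds with $-x_i$ in place of $x_i$. The measure $\nu$ is $\nu_i$ conditioned on $y_ix_i\cdot A'\ge0$. For $i\in\mathcal R$ it follows that
$$\nu\{A':y_ix_i\cdot A'\ge\ell h\}\ge1/r.$$

By log-concavity, $t\mapsto-\ln\nu\{y_ix_i\cdot A'\ge t\}$ is convex, and it vanishes at $t=0$. Hence
$$\nu\{y_ix_i\cdot A'\le2\ell s\}\le(2s/h)\ln r.$$
Since $|x_i\cdot g|\le\ell$ w.o.p., this proves (6).

*Step 3: summation.* We have $\|\sum_{i\in\mathcal R}x_ix_i^T\|\le C\ell$ w.o.p. If $h\ge1/\ell$, this holds even for the sum over all $n\le C\ell N$ inputs. If $h<1/\ell$, then w.o.p. $|H|^2\ge N/2$ and $|\mathcal R|\le C\ell N$. The components orthogonal to $H$ are independent of $\mathcal R$ and contribute at most $C\ell$. The components along $H$ contribute at most $C|\mathcal R|\ell^2h^2/N\le C\ell$.

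Equations (4)–(6) now give $\mathbb E\|F\|\le C/h^2+C\ell^3/(hs)$. ∎

### 3.3 Information about a random rotation

We use the following form of the Brascamp–Lieb inequality [19, Proposition 9]. Let $P_j$ be the projections on finitely many subspaces $E_j\subset\mathbb R^d$, and suppose $\sum_jc_jP_j\preceq I$ with $c_j>0$. If each $f_j\ge0$ depends only on the restriction of $O\in SO(d)$ to $E_j$, then under Haar measure
$$\mathbb E\prod_jf_j(O)^{c_j/2}\le\prod_j\big(\mathbb Ef_j(O)\big)^{c_j/2}.\tag{7}$$

**Lemma 4.** *Let $O$ be Haar distributed on $SO(d)$, $d\ge3$, and let $M$ be a function of $O$ with at most $2^L$ values. Let $\omega$ be independent of $O$. Suppose that $\omega$ determines orthonormal vectors $u,v$ and an integrable weight $\gamma\ge0$. Put $\Gamma=\mathbb E[\gamma(uu^T+vv^T)]$. Then*
$$\mathbb E\Big[\gamma\,\big|\mathbb E[Ov\mid\omega,Ou,M]\big|^2\Big]\le\frac{4L\|\Gamma\|}{d-1}.$$

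*Proof.* For fixed $\omega$, let $\iota(\omega)=I(Ou,Ov;M)$. Given $Ou$, the vector $Ov$ is uniform on the unit sphere of a $(d-1)$-dimensional space, so it is subgaussian with variance proxy $1/(d-1)$. The variational formula for relative entropy then bounds the mean of $|\mathbb E[Ov\mid Ou,M]|^2$ by $2\iota(\omega)/(d-1)$.

Take independent copies $\omega_1,\dots,\omega_r$, with $E_j=\operatorname{span}(u_j,v_j)$. For each value of $M$, let $f_j$ be the density of $(Ou_j,Ov_j)$ given that value, relative to its unconditioned law. The variational formula and (7), averaged over $M$, give
$$\sum_j\gamma_j\,\iota(\omega_j)\le2\Big\|\sum_j\gamma_jP_j\Big\|\,I(O;M).$$
Divide by $r$, let $r\to\infty$, and use $I(O;M)\le L$. This yields $\mathbb E[\gamma\iota]\le2L\|\Gamma\|$. ∎

### 3.4 Differential equation for the information

**Proposition 5.** *Let $N\le L\le N^2$, $0<s\le h$ and $\rho^{-2}=h^{-2}+s^{-2}$.*

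*(i) For $h=\min\{1,1/\alpha\}$,*
$$I(A;M\mid H_\rho)\le CN\alpha(1+\alpha)s^2+C\ell^5(1+\alpha)\frac LN\,s+N^{-a}.$$

*(ii) Let $\alpha$ be of order one and $h=1$. For each fixed $\delta>0$ and all large $N$,*
$$I(A;M\mid H_\rho)\le\tfrac12(1+\delta)N\Lambda s^2+C_\delta\,\ell^5\frac LN\,s+N^{-a}.$$

The term in $s^2$ has the size of the information in one perceptron. Up to logarithms, the term in $s$ has the size of the information in $L/N$ stored examples near the decision boundary.

*Proof.* The statistic $\mathbb E[A\mid H,Z]$ is sufficient for $A$ and is a hint of width $\rho$. Therefore $I(A;M\mid H_\rho)=I(A;M\mid H,Z)$. Narrowing a hint can only lower this information, so for $s\le s_0$ it is at most $Cns_0\le N^{-a}$ by Lemma 2(i).

For $s\ge s_0$, put $\tau=h^2+s^2$ and $S^0=\mathbb E[S\mid H,Z]=(Z-H)/\tau$. We have $I(A;M\mid H,Z)=I(A;M\mid H)-I(Z;M\mid H)$. De Bruijn's identity, applied to the two entropies in the last term, gives
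$$\frac{\mathrm d}{\mathrm d(s^2)}I(A;M\mid H,Z)=\frac12\,\mathbb E\big|\mathbb E[S-S^0\mid H,Z,M]\big|^2.\tag{8}$$

Let $S_\perp$ be the component of $S$ orthogonal to both $W$ and $U$. Decompose
$$S-S^0=G+G'+S_\perp,\qquad G=\Big(\frac{d\,U}{|U|^2}-S^0\Big)\mathbf 1_{\mathcal G}.$$

*The term $G'$.* On $\mathcal G$, we have $G'=PS+(S\cdot U-d)U/|U|^2$. Elsewhere $|G'|\le|S|+|S^0|$. Since $\dim W\le2$, Lemma 3 gives
$$\mathbb E|G'|^2\le C\ell^3/(hs).\tag{9}$$

*The term $S_\perp$.* Rotating $A$, $H$, $g$ and all inputs together preserves their joint law and the labels, and it rotates $m$, $Z$ and $S$. Given $(H,m)$, the law of $(Y,Z)$ is thus invariant under $SO(W^\perp)$. We may therefore generate it by drawing a copy $(Y_0,Z_0)$ and applying a Haar rotation $O$ of $W^\perp$.

Given $Y_0$, the string $M$ is a function of $O$, and $\omega=Z_0$ is independent of $O$. Apply Lemma 4 with
$$u=U/|U|,\qquad v=S_\perp/|S_\perp|,\qquad\gamma=|S_\perp|^2,$$
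all computed before the rotation. If $\gamma=0$, choose $v$ arbitrarily. The pair $(H,Z)$ is determined by $(Y_0,\omega,Ou)$. Jensen's inequality therefore gives
$$\mathbb E\big|\mathbb E[S_\perp\mid H,Z,M]\big|^2\le\frac{CL}N\,\mathbb E\|\Gamma\|,\qquad\Gamma=\mathbb E\big[|S_\perp|^2uu^T+S_\perp S_\perp^T\mid Y\big].$$

For a unit vector $e\in W^\perp$, we have $e\cdot S_\perp=e\cdot S-(e\cdot u)(u\cdot S)$. Hence
$$e^T\Gamma e\le2\|F\|+3\,\mathbb E\big[|S|^2(e\cdot u)^2\mid Y\big].$$
On $\mathcal G\cap\{|e\cdot U|\le\ell h\}$, we have $(e\cdot u)^2\le C\ell^2/N$. By the subgaussian bound on $U$, the last expectation is at most
$$\frac{C\ell^2}N\operatorname{tr}F+\mathbb E\big[|S|^2\mathbf 1_{\mathcal G^c}\mid Y\big]+2e^{-\ell^2/8}\,\mathbb E\big[|S|^4\mid Y\big]^{1/2}.$$
This bound does not depend on the direction, and its last two terms have negligible means. Lemma 3 now gives
$$\mathbb E\big|\mathbb E[S_\perp\mid H,Z,M]\big|^2\le\frac{C\ell^5L}{Nhs}.\tag{10}$$

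*The term $G$.* Put $w=|P(Z-H)|^2$, so that $|U|^2=|Z-H|^2-w$. On $\mathcal G$,
$$|G|^2=\frac w{\tau^2}+\frac{(d\tau-|Z-H|^2+w)^2}{\tau^2|U|^2}.\tag{11}$$
The mean of $|m-H|^2$ is at most $h^2N$. By (G), it is also at most $2h^2I(A;D\mid H)\le2h^2n$. Thus
$$\mathbb Ew\le\mathbb E|m-H|^2+4h^2\le Ch^2\min\{n,N\}.$$
Since $Z-H\sim\mathcal N(0,\tau I)$, we have $\mathbb E(d\tau-|Z-H|^2)^2\le CN\tau^2$, and $w\le2\tau N$ w.o.p. Substitution in (11) gives $\mathbb E|G|^2\le C\min\{n,N\}/h^2$. In case (i), this is at most $CN\alpha(1+\alpha)$.

In case (ii), $H=0$ and $m$ is the Bayes teacher. By Lemma 8(ii) in the Appendix,
$$w/N=R_B^2+o(1),\qquad |U|^2/N=\tau-R_B^2+o(1)$$
in probability, uniformly in $s$. Also $|G|^2\le CN$ w.o.p. Hence
$$\frac{\mathbb E|G|^2}N=\frac{R_B^2}{\tau(\tau-R_B^2)}+o(1)\le\Lambda+o(1).$$

Insert the three estimates into (8), using $|z+z'|^2\le(1+\delta')|z|^2+(1+1/\delta')|z'|^2$ to separate $G$ from the other terms. Since $L\ge N$, the bound (10) absorbs (9). Integration from $s_0^2$ to $s^2$ proves both parts. ∎

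### 3.5 Hebbian learning

Let the ensemble teachers be the Bayes teachers. As in [2], the student repeatedly adds $\eta\operatorname{sgn}(B_k\cdot x)\,x$ to its weights, where $x$ is a fresh input and $k$ is chosen in turn or uniformly at random. The mean increment from teacher $k$ is $\eta\sqrt{2/(\pi N)}\,b_k$. By the law of large numbers, the student's direction converges to that of
$$\bar b=\frac1K\sum_kb_k.$$

**Lemma 6.** *This limiting student satisfies $\mathbb E\phi\le C/\sqrt{K\alpha(1+\alpha)}$. If $\alpha$ is of order one, then*
$$\mathbb E\phi\le(1+o(1))\operatorname{arccot}\sqrt{K\Lambda}.$$
*Both bounds remain true when each teacher is rounded to $O(N\ell)$ bits.*

*Proof.* Given $A$, the $b_k$ are independent, and by symmetry their mean is $R_B\hat A$. Thus
$$\mathbb E|\bar b-R_B\hat A|^2=(1-R_B^2)/K.$$
Since $\phi\le\pi|\bar b-R_B\hat A|/R_B$, we get $\mathbb E\phi\le\pi/\sqrt{K\Lambda}$. Lemma 8(i) gives the first bound.

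For $\alpha$ of order one, Lemma 8(ii) shows that $\bar b\cdot\hat A$ has variance $o(1/K)$. For fixed $\delta\in(0,1)$, it therefore exceeds $(1-\delta)R_B$ except with probability $o(1/K)$. By concavity of the arctangent,
$$\mathbb E\phi\le\arctan\frac1{(1-\delta)\sqrt{K\Lambda}}+o(1/K).$$
Letting $\delta\to0$ gives the second bound. Rounding the coordinates of $b_k$ to precision $N^{-p}$, with $p$ a large constant, affects neither estimate. ∎

### 3.6 Learning from memorized examples

**Lemma 7.** *For $L\ge N\ell^3$,*
$$\epsilon^*\le C\Big(\frac1{K\alpha}+\frac{\ell^2N^2}{(1+\alpha)KL}\Big).$$

*Proof.* A teacher can store one perceptron and $r=\lfloor cL/(N\ell)\rfloor$ examples, at precision $N^{-p}$ per coordinate. Note that $r\ge c'\ell^2$. We first treat the stored inputs as exact.

If $\alpha\le100C_1$, each teacher stores $\min\{n,r\}$ examples. The student chooses a perceptron consistent with all of them, and (C) gives the claim.

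Suppose $\alpha>100C_1$, and put $\theta=3C_1/\alpha$. From its first $\lceil n/2\rceil$ examples, teacher $k$ obtains a unit vector $e_k$ which, after rounding, is within angle $\theta$ of $A$ w.o.p. It then inspects
$$n'=\min\{\lfloor n/2\rfloor,\ \lfloor r\alpha/(4\ell)\rfloor\}$$
further examples, and stores those with $|x\cdot e_k|\le\ell/(\alpha\sqrt N)$. Each is selected with probability at most $\ell/\alpha$, so w.o.p. at most $r$ are selected.

The student chooses a $J$ that is consistent with all stored examples and lies within angle $\theta$ of $e_1$. This is possible w.o.p., since $A$ qualifies. Both $A$ and $J$ then lie within angle $3\theta$ of every $e_k$.

Condition on $A$, the $e_k$, the selected indices and the stored examples. This fixes $J$. For an inspected input that was discarded, the component orthogonal to $e_k$ is still Gaussian. Since $\tan3\theta\le C/\alpha$, w.o.p. both $A$ and $J$ label that input by $\operatorname{sgn}(x\cdot e_k)$. Hence $J$ is consistent with all $Kn'$ inspected examples w.o.p. By (C), $\phi\le C_1N/(Kn')$ w.o.p., which gives the claim.

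To account for rounding, replace every input by a fresh Gaussian input conditioned to lie in the same rounding cell. The student can do this for the stored inputs. The new inputs have the original law. For large $p$, no label or selection decision changes, except with probability $N^{-2a}\le1/(K\alpha)$. ∎

## 4. Results and Discussion

Define
$$E(L)=\min\left\{1,\ \frac1{\sqrt{K\alpha(1+\alpha)}},\ \frac1{K\alpha}+\frac{N^2}{(1+\alpha)KL}\right\}.$$

**Theorem 1.** *Fix $a\ge2$. There are constants $c,C>0$ such that, for all large $N$, all $1\le n,K\le N^a$ and all $L\ge N\ln^3N$,*
$$c\,E(L\ln^5N)\ \le\ \epsilon^*\ \le\ C\,E(L/\ln^2N).$$

*Proof.* Lemmas 6 and 7 give the upper bound.

For the lower bound, suppose that $\rho^2\le1/2$ and
$$\sum_kI(A;M_k\mid H_\rho)\le N/50.\tag{12}$$
Lemma 1 gives $\mathbb Ef(\rho\cot\phi)\le1/4$. Thus $|\cot\phi|<1/\rho$ with probability at least $1/2$, and $\mathbb E\epsilon_g\ge c\rho$.

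By Lemma 2(i), eq. (12) holds for $\rho=c\min\{1,1/(K\alpha)\}$. If $L>N^2$, this already proves the claim. If $L\le N^2$, apply also Proposition 5(i) with
$$s=c\min\left\{1,\ \frac1{\sqrt{K\alpha(1+\alpha)}},\ \frac{N^2}{(1+\alpha)KL\ell^5}\right\}.$$
For small $c$, we have $s\le h$ and $\rho\ge s/\sqrt2$, and (12) holds again. The larger of the two resulting bounds is at least $cE(L\ell^5)$. ∎

In the thermodynamic limit of [2], the constant can also be determined.

**Theorem 2.** *Let $\alpha$ be of order one, $L\ge N\ln^3N$ and $L\sqrt K=o(N^2/\ln^5N)$. Then*
$$\epsilon^*=\frac{1+o(1)}\pi\arccos\frac{R_B}{\sqrt{R_B^2+(1-R_B^2)/K}}.$$
*Hebbian learning from Bayes teachers attains this value in the long-time limit.*

*Proof.* The displayed angle equals $\operatorname{arccot}\sqrt{K\Lambda}$, so Lemma 6 gives the upper bound.

By Lemma 8(ii), $\Lambda$ is bounded away from zero and infinity. Fix a small $\zeta>0$, and take $h=1$ and $s^2=\zeta/(K\Lambda)$. Proposition 5(ii) gives
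$$\frac2N\sum_kI(A;M_k\mid H_\rho)\le(1+\delta)\zeta+C_\delta\frac{\ell^5L\sqrt K}{N^2}+\frac2N.$$
Since $\delta$ is arbitrary, Lemma 1 yields $\mathbb Ef(\rho\cot\phi)\le\zeta+o(1)$.

Put $X=\cot^2\phi/(K\Lambda)$. We have $(1-C\zeta)s^2\le\rho^2\le s^2$. For each fixed $T$, it follows that
$$f(\rho\cot\phi)\ge\frac{\zeta(1-C\zeta)}{1+\zeta T}\min\{X,T\}.$$
Letting $N\to\infty$ and then $\zeta\to0$ gives
$$\mathbb E\min\{X,T\}\le1+o(1).\tag{13}$$

The function $\Phi(X)=\operatorname{arccot}\sqrt{K\Lambda X}$ is nonnegative and convex, and $\phi\ge\Phi(X)$. Its slope at 1 is $-\beta$, where
$$\beta=\frac{\sqrt{K\Lambda}}{2(1+K\Lambda)},\qquad \beta\le\Phi(1)\le C\beta.$$
Choose the constant $T$ so that the tangent at 1 is negative beyond $T$. Then
$$\phi\ge\Phi(1)-\beta\big(\min\{X,T\}-1\big).$$
Equation (13) gives $\mathbb E\phi\ge(1-o(1))\Phi(1)$. ∎

For fixed $\alpha$, the limit of $R_B$ is given by the Bayes learning curve of Opper and Haussler [5], established rigorously in [24]. We have not used its explicit form.

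For $\alpha$ of order one and many teachers, Theorem 1 gives three regimes. Logarithmic factors are omitted in the table.

| Size of each teacher | Optimal error | Method that attains it |
|---|---|---|
| $N\lesssim L\ll N^2/\sqrt K$ | $K^{-1/2}$ | Bayes perceptrons and Hebbian learning |
| $N^2/\sqrt K\ll L\ll N^2$, with $L\gtrsim N$ | $N^2/(KL)$ | memorizing some examples |
| $L\gtrsim N^2$ | $1/K$ | memorizing all examples |

In the first regime, enlarging the teachers has no effect to leading order. For example, take $K=N$ teachers with $N^{1.49}$ bits each. No choice of architecture or training improves on perceptrons of $O(N\ln N)$ bits. The student also gains nothing from reading the teachers' parameters, since their anonymous binary answers already suffice.

The range in Theorem 2 is sharp up to logarithms. If $K\to\infty$ and $L\sqrt K/(N^2\ln^2N)\to\infty$, Lemma 7 improves on eq. (1) by an unbounded factor. For teachers of about the size of a perceptron, the $K^{-1/2}$ law thus lasts until $K\approx N^2$.

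Theorem 1 also gives the cost of matching a learner who holds all the examples. Suppose that $K\min\{1,\alpha\}\to\infty$. Within the range of the theorem, error $O(1/(K\alpha))$ requires
$$L\ge cN\min\{n,N\}/\ln^5N,$$
and this size suffices up to logarithms. In particular, teachers with many more than $N$ examples each still need about $N^2$ bits, although the rule they describe has only $N$ parameters. This contrasts with smooth models, where averaging one vector per machine can retain the pooled order of error [7, 8].

The lower bounds are averages over $A$, so they also hold for the worst true teacher. They do rely on the teachers being trained separately. A single perceptron trained on-line on all the data sets in succession has asymptotic error about $0.88/(K\alpha)$ [25].

## 5. Conclusion

We have determined, up to logarithmic factors, the optimal error of a student of separately trained teachers of bounded size. The result concerns a noiseless perceptron with isotropic Gaussian inputs, polynomially many teachers and examples, and teachers of at least $N\ln^3N$ bits. In this range, it is essentially optimal for each teacher either to be a Bayes perceptron or to memorize examples. When $\alpha$ is of order one and $L\sqrt K=o(N^2/\ln^5N)$, the Hebbian steady state found in [2], evaluated for Bayes teachers, is optimal to leading order among all teachers and students. The exact logarithmic factors in the memorization regime remain open.

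## Appendix: Direction cosine of the Bayes teacher

Write $B=\mathbb E[A\mid D]$ and $b=B/|B|$.

**Lemma 8.**

*(i) $\Lambda\ge c\,\alpha(1+\alpha)$.*

*(ii) If $\alpha$ is of order one, then $b\cdot\hat A-R_B$ and $|B|/\sqrt N-R_B$ tend to zero in probability, and $R_B$ is bounded away from 0 and 1.*

*Proof.* (i) The length $|A|$ is independent of $(\hat A,D)$. Hence $B$ is parallel to $\mathbb E[\hat A\mid D]$, and it maximizes the mean direction cosine with $A$.

Compare it with $\sum_iy_ix_i$. The component of this vector along $\hat A$ is nonnegative, and is at least $cn/\sqrt N$ with probability at least $3/4$. Its orthogonal component has length at most $2\sqrt n$ with probability at least $3/4$. Thus $R_B^2\ge c\alpha/(1+\alpha)$.

On the other hand, $B$ is consistent with $D$ by convexity, so (C) gives $1-R_B^2\le C\min\{1,\alpha^{-2}\}$. The two estimates prove (i).

(ii) We first show that $\operatorname{Var}|B|^2=o(N^2)$. Let $\nu_i$ be the posterior without example $i$, with mean $B^{(i)}$. Put $\Delta=B-B^{(i)}$, and let $z$ be the probability that $\nu_i$ assigns to the observed label $y_i$ at $x_i$.

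There are only two labels, so $\Pr(z\le t)\le2t$. By (G), $|\Delta|^2\le2\ln(1/z)$. All moments of $|\Delta|$ are therefore bounded.

Put $\chi(A')=(A'-B^{(i)})\cdot B^{(i)}/\sqrt N$. Under $\nu_i$ it is centered, with variance at most $|B^{(i)}|^2/N$. We have
$$\frac{|\Delta\cdot B^{(i)}|}{\sqrt N}=\frac1z\Big|\mathbb E_{\nu_i}\big[\chi(A')\,\mathbf 1\{x_i\cdot A'>0\}\big]\Big|.$$
The mean over $x_i$ of the squared expectation on the right equals
$$\mathbb E_{\nu_i\otimes\nu_i}\Big[\chi(A')\chi(A'')\,\frac{\pi-\angle(A',A'')}{2\pi}\Big].$$
Since $\chi$ is centered, this is at most $|B^{(i)}|^2/N$ times the standard deviation of the angle.

By the Poincaré inequality, the conditional variance of $A'\cdot A''$ has mean at most $2N$. Also, $|A'|^2/N$ and $|A''|^2/N$ tend to 1 in probability. The standard deviation of the angle thus tends to zero in probability, and so does $\Delta\cdot B^{(i)}/\sqrt N$. The latter has bounded fourth moment. Therefore
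$$\mathbb E\big(|B|^2-|B^{(i)}|^2\big)^2=\mathbb E\big(2\Delta\cdot B^{(i)}+|\Delta|^2\big)^2=o(N).$$
The examples are independent given $A$, and by symmetry $\mathbb E[|B|^2\mid A]$ is constant. The Efron–Stein inequality [23] gives $\operatorname{Var}|B|^2\le n\cdot o(N)=o(N^2)$.

By (G), $b\cdot(A-B)$ has mean square at most 1. Hence $b\cdot\hat A=|B|/\sqrt N+o(1)$ in probability, and both quantities concentrate at $R_B$. Part (i) keeps $R_B$ away from 0. Lemma 2(ii), with $h=1$ and the line spanned by $B$, keeps it away from 1. ∎
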